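\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rk}{\operatorname{rk}}

\title{Approximate Setwise Stability and the Approximate Core in a Many-to-Many Matching Market with Ties and Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coalitions in a two-sided many-to-many matching market without money, where agents have positive additive utilities, possibly with ties, and matroid constraints. Unlike in the many-to-one case, the core can be empty. Under capacity constraints, we prove that there is always a matching from which no coalition can more than double the utility of every member, even if the members may keep their outside partners. It can be found in polynomial time from the rankings of partners alone. No smaller factor can be guaranteed from rankings. When utilities are given, attaining any smaller constant factor is PPAD-hard, even if all capacities are at most two and the core is non-empty. Under general matroid constraints, no finite factor can be guaranteed. However, if each member disregards the $O(1/\varepsilon^2)$ best partners it has after deviating, then some matching attains the factor $1+\varepsilon$ for the core and $2+\varepsilon$ for setwise stability. The latter constant $2$ cannot be lowered.
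\end{abstract}

\section{Introduction}

The stability of Gale and Shapley~\cite{GS} is a condition on pairs of agents, but in many-to-one markets with responsive preferences it also protects a matching against larger coalitions. Bonifacio, Juarez, Neme, and Oviedo~\cite{BJNO} established this in the presence of ties, and Kamiyama~\cite{Kam} extended their results from capacity constraints to matroid constraints. In particular, every weakly stable matching of such a market belongs to the weak core. We call these notions \emph{pairwise stability} and the \emph{core}. Since a pairwise stable matching can be found in polynomial time~\cite{Fle}, so can a matching in the core.

This protection is lost when agents on both sides may have several partners. Blair~\cite{Bla} observed that pairwise stability and the core then come apart. Sotomayor~\cite{Sot} considered \emph{setwise stability}, in which the members of a coalition form new partnerships among themselves and may also keep old ones. It is stronger than both notions, and she showed that a setwise stable matching may not exist. Konishi and \"Unver~\cite{KU} gave a market with responsive preferences and an empty core. Echenique and Oviedo~\cite{EO} obtained setwise stable matchings under strong substitutability, which responsive preferences need not satisfy. For lexicographic preferences, Bir\'o and Cs\'aji~\cite{BC} proved that deciding non-emptiness of the strong core is NP-hard, and they used top trading cycles to find a strong core solution after raising capacities by at most one.

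Another approach keeps the constraints and rules out only deviations with a large gain. Kawase and Iwasaki~\cite{KI} studied this for many-to-one markets, and Xiao, Lu, and Fang~\cite{XLF} studied it for multiple partners with transferable utility. For many-to-many markets with additive utilities and no money, we know of no earlier constant-factor guarantee. Pairwise stability gives none: a coalition may improve on every pairwise stable matching by an arbitrarily large factor for all of its members.

In this paper, we ask how much of the many-to-one guarantee survives in many-to-many markets. Utilities are additive and positive, and ties are allowed. Our results are as follows.
\begin{itemize}
\item Under capacity constraints, there is always a matching from which no coalition can more than double the utility of every member, even by keeping outside partners. It is computed in polynomial time from the rankings alone, and it works for all utilities consistent with them (Theorem~\ref{thm:two}). The theorem holds for a class of matroid constraints that also contains all the constraints of~\cite{Kam}.
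\item The factor $2$ is optimal in two senses, already for the core and for capacities at most two. No smaller factor can be guaranteed from rankings (Theorem~\ref{thm:ordinal}). If utilities are given, then attaining any smaller constant factor is PPAD-hard, even when the core is non-empty (Theorem~\ref{thm:ppad}).
\item Under general matroid constraints, no finite factor can be guaranteed (Theorem~\ref{thm:lower}). This obstruction is caused by a bounded number of partners per agent. If each member disregards the $O(1/\varepsilon^2)$ best partners it has after deviating, then for arbitrary matroids there is a matching with factor $1+\varepsilon$ for the core and $2+\varepsilon$ for setwise stability (Theorem~\ref{thm:matroid}). No fixed number of disregarded partners brings the latter factor below $2$ (Theorem~\ref{thm:lower}).
\end{itemize}

Our algorithm first runs top trading cycles~\cite{SS,BC} with halved capacities. It then computes a pairwise stable matching in which the edges obtained by trading serve as outside options. For general matroids, we follow the scheme of Nguyen and Vohra~\cite{NV} and round a solution given by Scarf's lemma. The combination of a factor with an additive allowance is modeled on the approximate core for public goods of Fain, Munagala, and Shah~\cite{FMS}.

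\section{Preliminaries}

We write $X+e$ for $X\cup\{e\}$ and $[n]$ for $\{1,\dots,n\}$. For a real function $x$ and a finite subset $T$ of its domain, we write $x(T):=\sum_{e\in T}x(e)$.

\subsection{Matroids}

We use the standard terminology of matroids~\cite{Oxl}. In algorithms, matroids are given by independence oracles. Let ${\bf M}$ be a matroid on $U$ with rank function $\rk$. Its \emph{truncation to $c$} keeps the independent sets of size at most $c$. An element $e$ is \emph{free} if $I+e$ is independent for every independent set $I$ with $|I|<\rk(U)$. In a uniform matroid, which expresses a capacity constraint, all elements are free. Define
\[
P({\bf M}):=\{x\in\mathbb{R}_{\ge0}^U \mid x(T)\le \rk(T)\text{ for all }T\subseteq U\}.
\]
For $x\in P({\bf M})$, a set $T$ is \emph{tight} if $x(T)=\rk(T)$. In this case, the restrictions of $x$ to $T$ and $U\setminus T$ belong to $P({\bf M}|T)$ and $P({\bf M}/T)$, respectively. The union of an independent set of ${\bf M}|T$ and an independent set of ${\bf M}/T$ is independent in ${\bf M}$.

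\subsection{Setting}

A \emph{market} is based on a finite simple bipartite graph $G=(V,E)$ without isolated vertices. Its vertices are the agents, called \emph{doctors} on one side and \emph{hospitals} on the other. For $X\subseteq E$ and $v\in V$, let $X(v)$ be the set of edges of $X$ incident to $v$. For $C\subseteq V$, let $E(C)$ be the set of edges with both ends in $C$.

Every agent $v$ has a loopless matroid ${\bf M}_v$ on $E(v)$, whose rank is denoted by $r_v$. It also has a \emph{ranking}, that is, a complete and transitive relation $\succsim_v$ on $E(v)$. A \emph{matching} is a set $\mu\subseteq E$ such that $\mu(v)$ is independent in ${\bf M}_v$ for all $v$. We say that $v$ \emph{holds} the edges of $\mu(v)$. A set $U\subseteq E(v)$ is an \emph{upper set of $v$} if $e\in U$ and $f\succsim_v e$ imply $f\in U$.

A \emph{utility profile} consists of functions $u_v\colon E(v)\to\mathbb{R}_{>0}$ such that $u_v(e)\ge u_v(f)$ if and only if $e\succsim_v f$. The utility of $X\subseteq E(v)$ is $u_v(X)$, so preferences over sets are responsive. For an integer $k\ge0$, the utility of $X$ without its $k$ best edges is
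\[
u_v^k(X):=\min\{u_v(X\setminus R)\mid R\subseteq X,\ |R|\le k\}.
\]

Our first theorem assumes the following condition.
\begin{description}
\item[(F)] Every edge $vw$ with $r_v\ge2$ and $r_w\ge2$ is free in both ${\bf M}_v$ and ${\bf M}_w$.
\end{description}
Every market with capacity constraints satisfies (F). So does every many-to-one market with arbitrary matroids. Mixtures are also allowed: besides its capacity, a hospital may have hierarchical quotas on the doctors who take only one job.

\subsection{Stable matchings}

Let $\mu$ be a matching. An agent $v$ \emph{accepts} an edge $e\in E(v)\setminus\mu$ if $\{f\in\mu(v)\mid f\succsim_v e\}+e$ is independent in ${\bf M}_v$. The matching $\mu$ is \emph{pairwise stable} if no edge of $E\setminus\mu$ is accepted by both ends. Breaking ties arbitrarily in the matroid kernel theorem gives the following.

\begin{lemma}[Fleiner~\cite{Fle}]\label{lem:kernel}
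Every market has a pairwise stable matching, and one can be found in polynomial time.
\end{lemma}

A \emph{deviation from $\mu$} is a pair $(C,\sigma)$ of a non-empty set $C\subseteq V$ and a matching $\sigma$ such that $\sigma(v)\setminus\mu\subseteq E(C)$ for all $v\in C$. Fix a utility profile, a real $\alpha\ge1$, and an integer $k\ge0$. The deviation \emph{$(\alpha,k)$-blocks} $\mu$ if
\[
u_v^k(\sigma(v))>\alpha\, u_v(\mu(v))\qquad\text{for all }v\in C.
\]
We write $\mathcal{S}(\alpha,k)$ for the set of matchings that no deviation $(\alpha,k)$-blocks. The matchings in $\mathcal{S}(1,0)$ are the setwise stable ones.

\subsection{Core}

A deviation $(C,\sigma)$ is \emph{closed} if $\sigma(v)\subseteq E(C)$ for all $v\in C$. We write $\mathcal{C}(\alpha,k)$ for the set of matchings that no closed deviation $(\alpha,k)$-blocks. The core is $\mathcal{C}(1,0)$.

\begin{lemma}\label{lem:incl}
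$\mathcal{S}(\alpha,k)\subseteq\mathcal{C}(\alpha,k)\subseteq\mathcal{S}(\alpha+1,k)$.
\end{lemma}
\begin{proof}
The first inclusion is immediate. If $(C,\sigma)$ $(\alpha+1,k)$-blocks $\mu$, then $(C,\sigma\setminus\mu)$ is closed, and $u_v^k(\sigma(v)\setminus\mu)\ge u_v^k(\sigma(v))-u_v(\mu(v))>\alpha u_v(\mu(v))$ for all $v\in C$.
\end{proof}

\subsection{Useful lemmas}

The first lemma records the outcome of a version of top trading cycles. Define $q_v:=\lfloor r_v/2\rfloor$.

\begin{lemma}\label{lem:ttc}
In polynomial time, we can find a linear order on $V$ and sets $A_v\subseteq E(v)$ for $v\in V$ with the following properties, where $B_v:=\{vw\in E(v)\mid vw\in A_w\}$.
\begin{description}
\item[(T1)] $|A_v|=|B_v|\le q_v$ for all $v\in V$.
\item[(T2)] If $e=vw\in E\setminus A_v$ and $v$ precedes $w$, then $|A_v|=q_v$ and $f\succsim_v e$ for all $f\in A_v$.
\end{description}
\end{lemma}
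\begin{proof}
Initially, all agents are active and all sets $A_v$ are empty. An edge $vw$ is \emph{available to $v$} if $vw\notin A_v$ and $w$ is active. We repeat the following while an active agent remains. If some active $v$ has $|A_v|=q_v$ or has no available edge, then we deactivate one such agent. Otherwise, every active agent points along a best available edge. We take a directed cycle of pointers, which may be a single edge used in both directions, and each agent $v$ on it adds its chosen edge to $A_v$.

There are at most $|V|+2|E|$ rounds. A cycle enlarges both $A_v$ and $B_v$ by one for each $v$ on it, which gives (T1). Order the agents by the time of deactivation. In (T2), the edge $e$ is available to $v$ as long as $v$ is active. Hence $v$ only chooses edges at least as good as $e$, and it is deactivated because $|A_v|=q_v$.
\end{proof}

The second lemma is a form of the \textsc{Pure-Circuit} problem. A \emph{circuit} consists of nodes and gates, and it may contain cycles. Each gate has one or two input nodes and an ordered pair of output nodes. Each node is an output of exactly one gate and an input of at most one gate. A \emph{solution} gives each node a value in $\{0,1,\bot\}$ so that every gate satisfies the following.
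\begin{description}
\item[(G1)] If some input is $1$, then all outputs are $0$.
\item[(G2)] If all inputs are $0$, then all outputs are $1$.
\item[(G3)] At least one output is in $\{0,1\}$.
\end{description}

\begin{lemma}[Deligkas, Fearnley, Hollender, and Melissourgos~\cite{DFHM}]\label{lem:circuit}
Finding a solution of a circuit is PPAD-hard.
\end{lemma}
\begin{proof}
By \cite[Corollary~2.3]{DFHM}, the problem is PPAD-hard for the gates NOT, NOR, and PURIFY, when each node is an input of exactly one gate. The first two have a single output subject to (G1) and (G2), and we give them an unused second output. A PURIFY gate has one input and two outputs. It satisfies (G3) and copies an input in $\{0,1\}$ to both outputs. We replace it by two of our one-input gates in series.
\end{proof}

The third lemma is the existence of fractional stable matchings in hypergraphs, a consequence of Scarf's lemma~\cite{Sca}.

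\begin{lemma}[Aharoni and Fleiner~\cite{AF}]\label{lem:scarf}
Let $\mathcal{A}$ be a finite set. Suppose that each $a\in\mathcal{A}$ has a non-empty set $C_a\subseteq V$ and real numbers $g_v(a)$ for $v\in C_a$. Then there is $\lambda\in\mathbb{R}_{\ge0}^{\mathcal{A}}$ such that $\lambda(\{b\mid v\in C_b\})\le1$ for all $v\in V$, and every $a\in\mathcal{A}$ has an agent $v\in C_a$ with
$\lambda(\{b\mid v\in C_b,\ g_v(b)\ge g_v(a)\})=1$.
\end{lemma}

To obtain this form, break ties arbitrarily and make the sets $C_a$ distinct by adding a private vertex to each. If the equality holds at the private vertex of $a$, then $\lambda(a)=1$ and it holds at every $v\in C_a$.

The last lemma rounds a fractional matching with a loss that does not depend on the size of the market. Its proof combines the refinement of matroids along tight sets due to Linhares, Olver, Swamy, and Zenklusen~\cite{LOSZ}, the counting argument of Beck and Fiala~\cite{BF}, and the cutting of long alternating paths used by, among others, Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ}. We postpone the choice of all cuts to the end, so that their errors do not accumulate.

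\begin{lemma}\label{lem:round}
Let $\ell\ge2$ be an integer. Let $x\in\mathbb{R}^E$ be a vector whose restriction to $E(v)$ lies in $P({\bf M}_v)$ for all $v$, and let $\omega_v\colon E(v)\to[0,1]$ for $v\in V$. Then there is a matching $\mu$ such that
\[
\omega_v(\mu(v))\ge\Big(1-\frac1\ell\Big)\sum_{e\in E(v)}\omega_v(e)x(e)-23\ell\qquad\text{for all }v\in V.
\]
\end{lemma}
\begin{proof}
We maintain a state consisting of the following objects.
\begin{itemize}
\item A set of \emph{live} edges, each with a value $x(e)\in[0,1]$.
\item For each agent $v$, matroids called \emph{blocks} on disjoint non-empty sets of live edges of $E(v)$. The restriction of $x$ to each block ${\bf N}$ lies in $P({\bf N})$.
\item Sequences $(e_0,\dots,e_{\ell+1})$ of distinct edges called \emph{zones}. The \emph{terminals} $e_0,e_{\ell+1}$ are live. The \emph{interiors} $\{e_1,\dots,e_\ell\}$ of the zones partition the set of edges that are not live.
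\end{itemize}
Each live edge will belong to at most two blocks and zones in total. Initially, all edges are live, the blocks are the matroids ${\bf M}_v$, and there are no zones.

A \emph{completion} is a $0/1$ vector $x'$ on the live edges that agrees with $x$ wherever $x$ is integral and whose support meets every block in an independent set. Let $\varphi_i(t):=t$ for even $i$ and $\varphi_i(t):=1-t$ for odd $i$. Given a \emph{cut} $j\in[\ell]$ for each zone, we extend $x'$ to the interior of the zone by
\[
x'(e_i):=\varphi_i(x'(e_0))\ \ (i<j),\qquad x'(e_j):=0,\qquad x'(e_i):=\varphi_{\ell+1-i}(x'(e_{\ell+1}))\ \ (i>j).
\]
We keep the following invariant, which holds initially.
\begin{description}
\item[($*$)] Every completion, extended by any cuts, is the characteristic vector of a matching.
\end{description}
Define $z(e):=(1-1/\ell)x(e)$ for a live edge $e$. For an interior edge $e_i$ of a zone, define
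\[
z(e_i):=\frac{\ell-i}{\ell}\,\varphi_i(x(e_0))+\frac{i-1}{\ell}\,\varphi_{\ell+1-i}(x(e_{\ell+1})).
\]
Then $z\in[0,1]^E$, and $\Phi_v:=\sum_{e\in E(v)}\omega_v(e)z(e)$ is an affine function of $x$. An edge is \emph{open} if it is live with a fractional value, or if it is interior to a zone with a fractional terminal. An agent is \emph{heavy} if it is incident to more than $18\ell+6$ open edges. While some live edge is fractional, we perform the first applicable step below.

\emph{Step 1.} Delete an edge of value $0$ from a block (discarding the block if it becomes empty), or discard a block consisting of one edge of value $1$, or replace a block ${\bf N}$ by ${\bf N}|T$ and ${\bf N}/T$ for a non-empty proper tight subset $T$. These operations preserve ($*$) and $z$.

Suppose that Step 1 does not apply. Then all edges in blocks are fractional, since an edge of value $1$ forms a tight set. Call a block tight if its ground set is tight. A tight block has at least two edges. If it has exactly two, we call it a \emph{link}. A link is a uniform matroid of rank one, and its two values sum to $1$. Let $\Gamma$ be the graph whose vertices are the fractional live edges and whose edges are the links. Its components are paths and cycles. The cycles are even, because consecutive links belong alternately to doctors and hospitals.

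\emph{Step 2.} If $\Gamma$ contains a path $e_0,\dots,e_{\ell+1}$, then discard its $\ell+1$ links and make it a zone. Each interior edge was in two of these links, and hence in no other block or zone. Since
$\varphi_i(x(e_0))=\varphi_{\ell+1-i}(x(e_{\ell+1}))=x(e_i)$,
the vector $z$ does not change. For any cut, the extension to the new zone never gives the value $1$ to two consecutive edges. It thus turns a completion of the new state into a completion of the old state, and ($*$) is preserved.

\emph{Step 3.} Otherwise, $\Gamma$ has $p\ge1$ components, each with at most $\ell+1$ vertices. Apart from links, the members of one component have at most two incidences with blocks and zones in total. Hence at most $2p/3$ tight blocks are not links, and at most $2p$ zones have a fractional terminal. There are therefore at most $(3\ell+1)p$ open edges and fewer than $p/3$ heavy agents.

The vectors on the fractional live edges that sum to zero on every link form a space of dimension $p$. Thus, some non-zero vector in this space sums to zero on every tight block and leaves $\Phi_v$ unchanged for every heavy $v$. We move $x$ in this direction as far as the bounds $0\le x\le1$ and the polytopes of the blocks allow. No new completion arises, so ($*$) is preserved.

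Steps 1 and 2 decrease the sum of $2|{\bf N}|-1$ over all blocks, where $|{\bf N}|$ is the number of edges of ${\bf N}$. Step 3 does not change this sum, and it makes a value integral, makes a block tight, or makes Step 1 applicable. Hence the process terminates. The set of open edges never grows, and $z(e)$ does not change once $e$ is not open. Since $\Phi_v$ is constant while $v$ is heavy, it ends at most $18\ell+6$ below its initial value.

At the end, $x$ is integral and is itself a completion. Give each cut of each zone the probability $1/\ell$, and let $\mu$ be the resulting random matching. By the definition of $z$, the expectation of $\omega_v(\mu(v))$ is at least $\Phi_v$. It remains to fix the cuts.

Call a zone \emph{undecided} if at least two of its cuts have positive probability. Suppose that there are $s\ge1$ undecided zones. Fewer than $s$ agents are incident to more than $2\ell$ interior edges of these zones. The changes of the positive probabilities that preserve the total in each zone form a space of dimension at least $s$. Thus, we can change the probabilities until one more of them vanishes, while preserving the expectations of these agents. Repeating this decides all zones, and the expectation of each agent falls by at most $2\ell$. The total loss is at most $20\ell+6\le23\ell$.
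\end{proof}

\section{Results}

We begin with the guarantee for markets satisfying (F). Its first assertion does not involve utilities.

\begin{theorem}\label{thm:two}
Given the rankings and the matroids of a market satisfying {\normalfont (F)}, we can find in polynomial time a matching $\mu$ with the following property. Every deviation $(C,\sigma)$ from $\mu$ has a member $v\in C$ such that
\begin{equation}\label{eq:half}
|\sigma\cap U|\le2\,|\mu\cap U|\qquad\text{for every upper set $U$ of $v$}.
\end{equation}
In particular, $\mu\in\mathcal{S}(2,0)\subseteq\mathcal{C}(2,0)$ for every utility profile.
\end{theorem}
\begin{proof}
Take the order and the sets $A_v,B_v$ of Lemma~\ref{lem:ttc}. By (T1), both ends of an edge of $A_v$ have rank at least two. Hence all edges of $A_v\cup B_v$ are free in ${\bf M}_v$. Define $c_v:=r_v-|B_v|$, so that $c_v\ge r_v/2$.

We build an auxiliary market. For each agent $v$ and each $e\in A_v$, add a new agent whose only edge $e^v$ joins it to $v$. At $v$, let $e^v$ be parallel to $e$ in the matroid and tied with $e$ in the ranking. Then truncate the matroid of $v$ to $c_v$. By Lemma~\ref{lem:kernel}, we can find a pairwise stable matching $\nu$ of this market. Define
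\[
S_v:=(\nu\cap E(v))\cup\{e\in A_v\mid e^v\in\nu\},\qquad \mu:=\bigcup_{v\in V}S_v,
\]
where $V$ and $E$ refer to the original market. The set $S_v$ is independent in ${\bf M}_v$, and $|S_v|\le c_v$. Moreover, $S_v\subseteq\mu(v)\subseteq S_v\cup B_v$. Since the edges of $B_v$ are free and $|S_v|+|B_v|\le r_v$, the set $\mu$ is a matching.

Say that $v$ \emph{wants} an edge $e\in E(v)\setminus S_v$ if $\{f\in S_v\mid f\succsim_v e\}+e$ is independent in ${\bf M}_v$ and has at most $c_v$ elements. In this case, $v$ accepts $e$ in the auxiliary market, and it also accepts $e^v$ if $e\in A_v$. The pairwise stability of $\nu$ therefore gives the following.
\begin{description}
\item[(W1)] No edge is wanted by both of its ends.
\item[(W2)] No agent $v$ wants an edge of $A_v$.
\end{description}

Suppose that a deviation $(C,\sigma)$ has no member satisfying \eqref{eq:half}. For each $v\in C$, choose an upper set $U_v$ with $|\sigma\cap U_v|\ge2m_v+1$, where $m_v:=|\mu\cap U_v|$. Then $m_v<r_v/2\le c_v$. For $e\in U_v$, we have $\{f\in S_v\mid f\succsim_v e\}\subseteq\mu\cap U_v$. Thus, the following holds for all $v\in C$.
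\begin{description}
\item[(W3)] The agent $v$ wants every $e\in U_v\setminus\mu$ such that $(\mu\cap U_v)+e$ is independent. In particular, it wants every edge of $U_v\setminus\mu$ that is free in ${\bf M}_v$.
\end{description}
Apply the augmentation axiom to $\mu\cap U_v$ and $\sigma\cap U_v$. By (W3), each $v\in C$ wants some edge $e_v\in(\sigma\cap U_v)\setminus\mu$. Its other end $p(v)$ lies in $C$, because $(C,\sigma)$ is a deviation. Let $Z$ be a cycle of the map $p\colon C\to C$. Since $G$ is simple, (W1) shows that $Z$ has more than two agents. Each agent on $Z$ is then incident to two edges of $\sigma$, so its rank is at least two. By (F), the edges of $Z$ are free at both ends.

Let $w$ be the earliest agent of $Z$ in the order of Lemma~\ref{lem:ttc}, and let $v$ be the agent on $Z$ with $p(v)=w$. The edge $e_v$ is not in $\mu$, is free in ${\bf M}_w$, and is wanted by $v$. By (W1) and (W3), it is not in $U_w$. Since $e_v\in\sigma(w)$, we obtain
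\[
2m_w+1\le|\sigma\cap U_w|\le r_w-1,
\]
and hence $m_w<q_w$. On the other hand, $e_w\notin A_w$ by (W2), and $w$ precedes $p(w)$. Thus, (T2) gives $|A_w|=q_w$ and $A_w\subseteq U_w$. The edges of $A_w$ are free, so (W2) and (W3) give $A_w\subseteq\mu$. Hence $m_w\ge q_w$, a contradiction.

For the last assertion, note that $u_v(X)=\int_0^\infty|X\cap\{e\mid u_v(e)>t\}|\,dt$ for $X\subseteq E(v)$. The sets $\{e\mid u_v(e)>t\}$ are upper sets, so \eqref{eq:half} implies $u_v(\sigma(v))\le2u_v(\mu(v))$.
\end{proof}

In a many-to-one market, all sets $A_v$ are empty. The algorithm then returns a pairwise stable matching, which lies in the core by~\cite{Kam}.

The next three theorems use a common gadget. A \emph{ring} is a directed cycle of even length at least four whose agents have capacity two. Each \emph{ring agent} has three further neighbors of capacity one, called its \emph{reserves}, and different ring agents have different reserves. A ring agent strictly prefers its outgoing (\emph{forward}) edge to its three reserve edges. These are tied, and are strictly preferred to its incoming (\emph{backward}) edge. The edges of the cycle are the \emph{ring edges}. When we say that a set of agents blocks, we mean the closed deviation that uses all edges among them.

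\begin{theorem}\label{thm:ordinal}
There is a market with capacities at most two that has the following properties.
\begin{enumerate}
\item For every $\alpha\in[1,2)$ and every matching $\mu$, there is a utility profile for which $\mu\notin\mathcal{C}(\alpha,0)$.
\item For every $\alpha\ge1$, there is a utility profile for which $\mathcal{C}(\alpha,0)$ contains no pairwise stable matching.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a ring of length four with its reserves, and let all reserve edges have utility $1$. If forward edges have utility greater than $2\alpha$, then the four ring agents $(\alpha,0)$-block every matching without a ring edge.

Suppose that $\mu$ contains a ring edge. Then some $v$ holds its backward edge, and two reserves of $v$ are unmatched. The edge to either of them is accepted by both ends, so $\mu$ is not pairwise stable. This proves the second property. For the first, give the forward and backward edges of $v$ the utilities $1+\eta$ and $\eta$, where $\eta>0$ and $\alpha(1+2\eta)<2$. Then $v$ and the two reserves $(\alpha,0)$-block $\mu$.
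\end{proof}

\begin{theorem}\label{thm:ppad}
Fix $\alpha\in[1,2)$. Given a market and a utility profile, finding a matching in $\mathcal{C}(\alpha,0)$ is PPAD-hard. This holds even if all constraints are capacities at most two and the core $\mathcal{C}(1,0)$ is promised to be non-empty.
\end{theorem}
\begin{proof}
We reduce from the problem of Lemma~\ref{lem:circuit}. For each gate $g$, take a ring of length ten with its reserves. Let $y_g,x_{g,1},\dots,x_{g,4}$ be the hospitals on this ring in cyclic order. The hospitals $x_{g,1},x_{g,2}$ \emph{represent} the first output of $g$, and $x_{g,3},x_{g,4}$ represent the second. The \emph{reserves of a node} are the six reserves of its two representatives. For each $x_{g,i}$, add a hospital of capacity one, called an \emph{absorber}, adjacent to the three reserves of $x_{g,i}$. Finally, join $y_g$ to the reserves of each input of $g$ by \emph{signal edges}.

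Fix rationals $\eta\in(0,1)$ and $K>6$ with $\alpha(1+\eta)<2$ and $\alpha(K+10)<2K$. The utilities, which also determine the rankings, are as follows.
\begin{itemize}
\item A ring agent has utility $5$ for its forward edge, $1$ for a reserve edge, and $\eta$ for its backward edge. In addition, $y_g$ has utility $K$ for a signal edge from its first input and $K+5$ for one from its second input, if there is one.
\item A reserve has utility $4$ for the edge to its ring agent. It has utility $2$ for the edge to an absorber and $1$ for a signal edge, if it has such edges.
\item An absorber has utility $1$ for each edge.
\end{itemize}

\emph{Every $\mu\in\mathcal{C}(\alpha,0)$ yields a solution.} We first observe the following.
\begin{description}
\item[(R)] A ring agent that holds neither its forward edge nor a signal edge holds two reserve edges.
\end{description}
Indeed, otherwise its utility is at most $1+\eta$, and two of its reserves are not matched to it. They have utility at most $2$, so these three agents block.

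By (R), a ring agent that holds its backward edge and no signal edge also holds its forward edge. List the ring edges of $g$ in cyclic order, starting with the forward edge of $y_g$. Those in $\mu$ then form a final segment of this list. Give a node the value $1$ if both representatives hold two ring edges, the value $0$ if neither holds a ring edge, and the value $\bot$ otherwise. If the first output of $g$ is not $0$, then the second is $1$. Thus, (G3) holds.

Suppose that an input of $g$ is $1$. None of its six reserves is matched to its own ring agent, and at most two are matched to absorbers. If $y_g$ held at most one signal edge, then its utility would be at most $K+10$, and it would block with two unmatched reserves of this input. Hence $y_g$ holds two signal edges, and the final segment is empty. Thus, (G1) holds.

Suppose that all inputs of $g$ are $0$. By (R), each of their representatives holds two reserve edges. The third reserve does not hold a signal edge, since it would then block with the unmatched absorber. Hence $y_g$ holds no signal edge. If the final segment were empty, then all ten ring agents would have utility $2$ and would block. So $y_g$ holds its backward edge, and therefore its forward edge. The whole ring is in $\mu$, and (G2) holds.

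\emph{The core is non-empty.} By Brouwer's theorem, there is an assignment $z$ of numbers in $[0,1]$ to the nodes with the following property. If $t_g$ is one minus the largest value of an input of $g$, then the first and second outputs of $g$ have the values $\max\{0,2t_g-1\}$ and $\min\{1,2t_g\}$. We construct a matching $\mu$. Its ring edges in $g$ form the following final segment.
\[
\begin{array}{c|l}
t_g=0&\text{no edge}\\
0<t_g<1/2&\text{from the forward edge of }x_{g,4}\\
t_g=1/2&\text{from the backward edge of }x_{g,3}\\
1/2<t_g<1&\text{from the forward edge of }x_{g,2}\\
t_g=1&\text{all edges}
\end{array}
\]
Every ring agent other than the hospitals $y_g$ fills its remaining capacity with reserve edges. Every absorber then takes one remaining reserve. Call a reserve of a node \emph{spare} if it is still unmatched. A node has no spare reserve if its value under $z$ is $0$, one if its value is in $(0,1)$, and four if its value is $1$. Finally, among the signal edges to spare reserves, $y_g$ takes the two best if $t_g=0$ and the best one if $0<t_g<1$. If $t_g=1$, there is no such edge.

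Suppose that a closed deviation $(C,\sigma)$ $(1,0)$-blocks $\mu$. Agents with their largest possible utility are not in $C$. This excludes the absorbers, the reserves matched to their own ring agents, and the ring agents holding a forward edge and a reserve edge. Moreover, if $y_g\in C$, then each signal edge in $\sigma(y_g)$ leads to a reserve that is unmatched in $\mu$.

It follows that $y_g\notin C$ if $t_g=0$. Let $0<t_g<1$. If no signal edge joins $y_g$ to an unmatched reserve, then $y_g$ can obtain at most $6<K$. Otherwise, there is exactly one such edge, its utility is $K$, and the utility of $y_g$ in $\mu$ is $K+5+\eta$. Then $y_g$ can obtain at most $K+5$. In both cases, $y_g\notin C$.

Thus, a ring agent in $C$ has no signal edge in $\sigma$, and in $\mu$ it holds two reserve edges or two ring edges. In the former case, at most one of its reserves is in $C$. In both cases, it needs its forward edge in order to gain. So if $C$ contains a ring agent of $g$, then it contains all of them, and $\sigma$ contains the whole ring. But then $t_g=1$ and $\sigma(y_g)=\mu(y_g)$, which is impossible. Hence $C$ consists of reserves. Then $E(C)=\emptyset$ and nobody gains, a contradiction.
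\end{proof}

The same gadget shows that some approximation is necessary even without a limit on computation.

\begin{theorem}\label{thm:empty}
For every $\alpha\in[1,2^{1/3})$, there are a market with capacities at most two and a utility profile such that $\mathcal{C}(\alpha,0)=\emptyset$.
\end{theorem}
\begin{proof}
Choose $K\in(\alpha^2,2/\alpha)$. Then choose $L>2\alpha$ and $\eta>0$ with $\alpha(L+\eta)<2K$ and $\alpha(K+\eta)<2$. Take the construction of Theorem~\ref{thm:ppad} for a single gate $g$ whose only input is its first output. Use the new values of $K$ and $\eta$, and give forward edges the utility $L$.

Suppose that $\mu\in\mathcal{C}(\alpha,0)$. Property (R) still holds. If $y_g$ held its backward edge without its forward edge, then its utility would be at most $K+\eta$, and it would block with two of its own reserves. Hence $\mu$ contains all ring edges or none. In the first case, $y_g$ blocks with two unmatched reserves of the input. In the second case, $y_g$ holds no signal edge, as in the proof of (G2), and the ring agents block.
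\end{proof}

We now drop condition (F).

\begin{theorem}\label{thm:matroid}
For every market with arbitrary matroids, every utility profile, and every integer $\ell\ge3$,
\[
\mathcal{C}\Big(\frac{\ell}{\ell-2},\,23\ell^2\Big)\ne\emptyset.
\]
Consequently, for every $\varepsilon\in(0,1]$ there is an integer $k=O(1/\varepsilon^2)$, independent of the market and the utilities, such that $\emptyset\ne\mathcal{C}(1+\varepsilon,k)\subseteq\mathcal{S}(2+\varepsilon,k)$.
\end{theorem}
\begin{proof}
Let $k:=23\ell^2$. Let $\mathcal{A}$ be the set of pairs $a=(C_a,\sigma_a)$ of a non-empty set $C_a\subseteq V$ and a matching $\sigma_a\subseteq E(C_a)$. Define $g_v(a):=u_v^k(\sigma_a(v))$, and take $\lambda$ from Lemma~\ref{lem:scarf}. Define $x(e):=\lambda(\{a\mid e\in\sigma_a\})$. The restriction of $x$ to $E(v)$ is a non-negative combination of characteristic vectors of independent sets with total weight at most one. Hence it lies in $P({\bf M}_v)$.

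If $\lambda(\{b\mid v\in C_b\})=1$, let $t_v$ be the minimum of $g_v(b)$ over all $b$ with $v\in C_b$ and $\lambda(b)>0$. Otherwise, let $t_v:=0$. By Lemma~\ref{lem:scarf},
\begin{equation}\label{eq:dom}
\text{every $a\in\mathcal{A}$ has an agent $v\in C_a$ with $g_v(a)\le t_v$.}
\end{equation}
Define $\omega_v(e):=\min\{1,k\,u_v(e)/t_v\}$ if $t_v>0$, and $\omega_v(e):=0$ otherwise. Let $\mu$ be the matching given by Lemma~\ref{lem:round} for $x$ and these weights.

Suppose that $t_v>0$. We claim that $u_v^k(X)\ge t_v$ implies $\omega_v(X)\ge k$. This is clear if $X$ has at least $k$ edges of weight $1$. Otherwise, the edges of $X$ of weight less than $1$ have total utility at least $u_v^k(X)\ge t_v$, and hence total weight at least $k$. Averaging the claim over the sets $\sigma_b(v)$ gives $\sum_{e\in E(v)}\omega_v(e)x(e)\ge k$. Therefore,
\[
u_v(\mu(v))\ge\frac{t_v}{k}\,\omega_v(\mu(v))\ge t_v\Big(1-\frac1\ell-\frac{23\ell}{k}\Big)=\frac{\ell-2}{\ell}\,t_v.
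\]
The resulting bound also holds if $t_v=0$.

Let $(C,\sigma)$ be a closed deviation. Applying \eqref{eq:dom} to $(C,\sigma\cap E(C))$, we find $v\in C$ with $u_v^k(\sigma(v))\le t_v\le\frac{\ell}{\ell-2}u_v(\mu(v))$. This proves the first assertion. For the second, take $\ell:=2+\lceil2/\varepsilon\rceil$ and use Lemma~\ref{lem:incl}.
\end{proof}

Theorem~\ref{thm:matroid} does not restrict deviations in which some member has at most $k$ partners. Our last theorem shows that the allowance $k$ cannot be removed, and that the constant $2$ cannot be lowered.

\begin{theorem}\label{thm:lower}
The following hold for markets with partition matroids.
\begin{enumerate}
\item For every $\alpha\ge1$, there are a market with eight agents of rank at most two and a utility profile such that $\mathcal{C}(\alpha,0)=\emptyset$.
\item For every $\alpha\in[1,2)$ and every integer $k\ge0$, there are a market and a utility profile such that $\mathcal{S}(\alpha,k)=\emptyset$.
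\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, take a directed cycle $v_0v_1v_2v_3$. Join each $v_i$ to a new agent $d_i$ of capacity one, and add the edge $s:=v_0d_2$. A subset of $E(v_i)$ is independent if it contains at most one edge other than the forward edge of $v_i$. Let $L>2\alpha$. The agent $v_i$ has utility $1$ for its backward edge and $L^2$ for its forward edge. Both ends of $v_id_i$ have utility $L$ for it. The edge $s$ has utility $L^3$ for $v_0$ and $1$ for $d_2$.

Suppose that $\mu\in\mathcal{C}(\alpha,0)$. If $v_i$ holds neither its forward edge nor $s$, then it holds $v_id_i$, since otherwise $v_i$ and $d_i$ block. Hence an agent holding its backward edge also holds its forward edge, and $\mu$ contains all edges of the cycle or none. In the first case, $d_2$ is unmatched, and it blocks with $v_0$ because $L^3>\alpha(L^2+1)$. In the second case, $v_2d_2\in\mu$ and so $s\notin\mu$. Then every $v_i$ has utility $L$, and these four agents block.

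For the second statement, choose an integer $b$ with $(2-\alpha)b>k+2$, and let $n:=4b(b+1)(2b+1)$. Take disjoint sets $V_0,\dots,V_3$ of $n$ agents each, with indices modulo four. Join every agent of $V_i$ to every agent of $V_{i+1}$. Such an edge is forward for its end in $V_i$ and backward for its end in $V_{i+1}$. An agent may hold any number of forward edges, each of utility $1$, and at most $b$ backward edges, each of utility $1/b$.

Let $\mu$ be any matching, and let $f_v$ be the number of forward edges held by $v$. Since $\sum_{v\in V_i}f_v\le nb$, at least $n/(b+1)=4b(2b+1)$ agents of each $V_i$ satisfy $f_v\le b$. Each of them holds at most $2b$ edges. We can therefore greedily choose $b$ such agents from each $V_i$ so that no edge of $\mu$ joins two chosen agents. Let $C$ be the chosen set, and let $\sigma$ consist of $E(C)$ and the forward edges that the members of $C$ hold in $\mu$. Each member has exactly $b$ backward edges in $\sigma$, and $\sigma(v)\subseteq\mu(v)$ for $v\notin C$. Thus, $(C,\sigma)$ is a deviation. For every $v\in C$,
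\[
u_v^k(\sigma(v))\ge f_v+b-k>f_v+(\alpha-1)b+2\ge\alpha(f_v+1)\ge\alpha\,u_v(\mu(v)).
\]
Hence $\mu\notin\mathcal{S}(\alpha,k)$.
\end{proof}

We close with the algorithmic consequences and with what remains open. By Theorems~\ref{thm:two} and~\ref{thm:ppad}, unless every problem in PPAD can be solved in polynomial time, $2$ is exactly the best constant factor attainable in polynomial time under capacity constraints, both for the core and for setwise stability. If utilities are given and running time is ignored, then we have only shown that the best factor lies in $[2^{1/3},2]$. Theorem~\ref{thm:matroid} is an existence result, and its proof does not give a polynomial-time algorithm. We do not know whether $\mathcal{C}(1,k)$ is non-empty under all matroid constraints for some absolute constant $k$.

\end{document}
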